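# Tangent-Space Rounding in Hierarchical Riemannian Pursuit: Inexact, yet Cubically Convergent in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Riemannian Pursuit (HRP) learns an orthogonal $N\times N$ dictionary from $L$ samples by $\ell_3$-norm maximization, followed by one linear program over a tangent space of the orthogonal group. Its one-atom version on the sphere is known to be exact. However, the scheme that is actually run, on the whole group, has not been analyzed. In this paper, we determine what its second stage computes. For $N\ge3$, this stage is exact for almost no starting point. When $L\gg N^2$ and $N$ is large, it turns the error $e$ of the first stage into $(1+o(1))\,e^2/\sqrt{2N}$, at every sparsity level. We further prove that, in high dimension, the linear program acts as an explicit map on the rotation angles of the error. With $L\gg N$ samples, the limiting iteration converges from generically oriented starts that have any positive correlation with the dictionary. It does so cubically when the initial angles stay away from $\pi$. Earlier guarantees for tangent-space $\ell_1$ steps are local and quadratic.

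## 1 Introduction

Sparse coding represents data as $y=D^*x$, with a learned dictionary $D^*$ and a sparse code $x$. When $D^*$ is orthogonal, it can be sought by optimizing a sparsity measure of $D^Ty$ over the orthogonal group $\mathbb O(N)$. Smooth measures give fast algorithms, but only approximate solutions from finitely many samples [5, 6].

Xue, Lau and Cai [1] therefore added a rounding stage. Given a coarse estimate $R$, they minimize an $\ell_1$ objective over the affine tangent space of $\mathbb O(N)$ at $R$ and project the result back to the group. They prove exact recovery for the analogous scheme on the sphere, and they support the scheme on the group by its similar numerical behavior.

The two settings differ in one respect. On the sphere, the tangent plane at a good estimate contains a multiple of the true atom, so the linear program can reach a sparse solution. On the group, the tangent space generally contains no rescaling of the true dictionary. In this paper, we ask what the rounding stage returns in that case.

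### 1.1 Contributions

- **Failure of Exact Recovery.** For $N\ge3$ and any nonzero data, the set of $R$ from which the rounding is exact has Haar measure zero (Theorem 1).
- **An Explicit Law, and Cubic Convergence from Distant Starts.** As $N\to\infty$ with $L/N\to\infty$, one round moves each rotation angle $\phi$ of a generically oriented error to $\phi-\arctan(k\sin\phi)$, for an explicit scalar $k$ (Theorem 2). The resulting recursion converges from any positive correlation, and cubically if the initial angles stay away from $\pi$ (Theorem 3). All rounds use the same samples.
- **The Sharp Error of HRP.** For fixed $N\ge3$, the error is of exact order $1/L$. For $N\to\infty$ and $L/N^2\to\infty$, at sparsity level $\theta$, it is asymptotic to
$$\frac{3\pi-8}{16\sqrt2\,(1-\theta)^2}\cdot\frac{\sqrt N}{L}$$
(Theorem 4). Repeating the rounding removes this error (Corollary 1).

### 1.2 Related Work

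Exact rounding of one atom by a linear program appears in [2], and [3] uses it for blind deconvolution. These results, like the theorems of [1], concern the sphere. Over the group, [5, 6] prove that global $\ell_p$-norm maximizers are approximately correct. The cubic local rate in [5] is for a different iteration, on the smooth noiseless $\ell_4$ objective, whose local maximizers were recently classified in [7].

Tangent-space subproblems also appear in manifold proximal methods [9]. Under sharpness, local quadratic convergence is known for composite Gauss–Newton steps [8] and on the sphere [10]. Local linear convergence is known for subgradient methods on the Stiefel manifold [11]. Our Corollary 1 is of this classical type. Those analyses give neither lower bounds nor a description of a step far from the solution. Deterministic predictions for iterative methods are developed in [12, 13] for regression and rank-one models, with fresh samples at each step. In our setting the state of the iteration is a probability measure.

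We use several known ideas. The population $\ell_1$ objective and the uniform concentration of its subgradients come from [4]. The nonexpansiveness of the polar factor is in [11]. The variance at Stage One is of the type known for symmetric FastICA [14], and Lemma 6 is related to the entry fluctuations of Wigner matrices [15].

### 1.3 Paper Organization and Notations

Section 2 states the problem, and Section 3 describes the geometry of Stage Two. Sections 4 and 5 treat distant starts and the output of Stage One. Section 6 compares the formulas with published experiments, and Section 7 concludes. Proofs are in the appendices.

The $j$-th column of $Z$ is $z_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|Z\|_{2,1}=\sum_j\|z_j\|$. We write $\operatorname{sym}Z$ and $\operatorname{skew}Z$ for $(Z\pm Z^T)/2$, and $Z^\circ$ for $Z$ with its diagonal set to zero. We put $\hat v=v/\|v\|$ for vectors, with $\hat0=0$, and $\odot$ is the entrywise product. The sample average is $\mathbb E_L$, and $\varepsilon=\sqrt{N/L}\le1$. Unless stated otherwise, the constants $c,C>0$ depend only on $\theta$.

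## 2 Sparse Coding Problem and the HRP Scheme

We observe $L$ independent copies of $y=D^*x$, where $D^*\in\mathbb O(N)$. The code $x$ is the entrywise product of a standard Gaussian vector and an independent vector $b$ of i.i.d. Bernoulli$(\theta)$ entries. The level $\theta\in(0,1)$ is fixed. The two stages of HRP are
$$\mathscr P_1:\quad\max_{D\in\mathbb O(N)}\ \mathbb E_L\|D^Ty\|_3^3,$$
$$\mathscr P_2(R):\quad\min_D\ \mathbb E_L\|D^Ty\|_1\quad\text{subject to}\quad R^TD+D^TR=2I .$$
The feasible points of $\mathscr P_2(R)$ are the matrices $R(I+\Omega)$ with $\Omega$ skew-symmetric. Let $\Phi(R)$ be the set of orthogonal polar factors of its solutions. HRP outputs an element of $\Phi(R)$, where $R$ comes from $\mathscr P_1$. We take the linear program to be solved exactly, and our statements hold for every choice of solution. As in [1], the error is
$$\operatorname{Err}(Q)=\min_J\|Q-D^*J\|_F/\sqrt N,$$
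where $J$ ranges over signed permutations. Both stages are equivariant under rotations, so we set $D^*=I$.

## 3 Geometry of Stage Two

### 3.1 Failure of Exact Recovery

**Lemma 1** (Polar Factors on the Tangent Space).

(a) If $D,D'$ are feasible for $\mathscr P_2(R)$ and have polar factors $U,U'$, then
$$\|U-U'\|_F\le\|D-D'\|_F,\qquad\|U-U'\|_F^2\le2\|D-D'\|_{2,1}.$$

(b) A feasible point with polar factor $I$ exists if and only if $\operatorname{sym}R\succ0$. It is then unique and equals $S=(\operatorname{sym}R)^{-1}$.

**Theorem 1** (Stage Two Is Almost Never Exact). Let $N\ge3$, and fix arbitrary samples, not all zero. For Haar-almost every $R\in\mathbb O(N)$, every $\hat D\in\Phi(R)$ has $\operatorname{Err}(\hat D)>0$.

*Proof of Lemma 1 and Theorem 1.* See Appendix B.

### 3.2 Statistical Analysis

Put $\ell(d)=\sqrt{\pi/2}\,\mathbb E_L|d^Tx|$. Stage Two then minimizes $f(D)=\sum_j\ell(d_j)$. With $d_b=b\odot d$, define
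$$h(d)=\mathbb E\,\ell(d)=\mathbb E\|d_b\|,\qquad g(d)=\mathbb E\,\widehat{d_b},\qquad H(D)=\sum_jh(d_j).$$
The function $h$ is a norm with $\theta\|d\|\le h(d)\le\|d\|$, and $\|g(d)\|\le1$.

**Lemma 2** (Population Objective).

(a) For $d\ne0$ and all $w$,
$$h(d+w)\ge h(d)+\langle g(d),w\rangle+\frac{\theta^2\operatorname{dist}(w,\mathbb Rd)^2}{2(\|d\|+\|w\|)} .$$

(b) For $v\neq0$, $\|g(v)-\sqrt\theta\,\hat v\|\le C\|\hat v\|_\infty^2$.

(c) Let $v\perp e_j$ have norm $\nu>0$, let $t\in\mathbb R$, and put
$$s=\sqrt{t^2+\theta\nu^2},\qquad\alpha=\theta^2/s+(1-\theta)\sqrt\theta/\nu. \tag{1}$$
Then $\|g(te_j+v)-\alpha v-(\theta t/s)e_j\|\le C\|\hat v\|_\infty$.

**Lemma 3** (Concentration Property). The Lipschitz constant $\Delta$ of $\ell-h$ on $\mathbb R^N$ satisfies $\mathbb E\Delta\le C\varepsilon$.

*Proof of Lemmas 2 and 3.* See Appendix C.

## 4 Stage Two from a Distant Start

Throughout this section, $N\to\infty$ and $L/N\to\infty$.

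### 4.1 One Round

**Definition 1** (Flat Sequences). Let $\mu$ be a symmetric probability measure on the circle of angles. A random sequence $R\in\mathbb O(N)$, which may depend on the data, is *flat with angle law $\mu$* if, for every integer $n$,
$$\frac1N\sum_j\Big\|\Big(R^n-I\int\cos n\phi\,d\mu\Big)e_j\Big\|_\infty\to0\quad\text{in probability.}$$

For example, $OR'O^T$ is flat if $O$ is an independent Haar rotation and the eigenvalue angles of $R'$ have limiting distribution $\mu$. Indeed, each entry of $OR'^nO^T$ is 2-Lipschitz in $O$, so all entries lie within $O_P(\sqrt{\log N/N})$ of their means [19, Chapter 5].

Assume that $\mu$ has no atoms. For real $k$, put
$$\tau=\int\cos\phi\,d\mu,\qquad a=\int\sin^2\phi\,d\mu,\qquad t=\tau+ka,\qquad\nu=\sqrt{1+k^2a-t^2}.$$
Thus $\tau$ is the limiting correlation $\operatorname{tr}(R)/N$ with the dictionary. Let $k(\mu)$ be the unique minimizer over $k$ of
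$$\theta\sqrt{t^2+\theta\nu^2}+(1-\theta)\sqrt\theta\,\nu , \tag{2}$$
and define $\mathcal T_k(\phi)=\phi-\arctan(k\sin\phi)$.

**Theorem 2** (Stage Two Is a Map on Angles). Let $R$ be flat with an atomless angle law $\mu$ and $\tau>0$, and let $k=k(\mu)$. Every solution $D$ of $\mathscr P_2(R)$ satisfies
$$\|D-R(I-k\operatorname{skew}R)\|_{2,1}=o_P(N).$$
Its polar factor is flat, and its angle law is the image of $\mu$ under $\mathcal T_k$.

*Proof.* See Appendix D.

### 4.2 Convergence Analysis

**Theorem 3** (Cubic Convergence from Any Positive Correlation). Let $R_0$ satisfy the hypotheses of Theorem 2 with law $\mu_0$, and let $R_{n+1}\in\Phi(R_n)$. Let $\mu_{n+1}$ be the image of $\mu_n$ under $\mathcal T_{k(\mu_n)}$.

(a) For each fixed $n$, $\|R_n-I\|_F^2/N\to2-2\int\cos\phi\,d\mu_n$ in probability. These limits decrease strictly to $0$ as $n\to\infty$.

(b) Let $r_n=\max\{|\phi|:\phi\in\operatorname{supp}\mu_n\}$. If $r_0<\pi$, then $r_n\to0$, and $r_{n+1}\le Cr_n^3$ for all large $n$.

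*Proof.* See Appendix E.

**Remark 1** (Order of Limits). The cubic rate belongs to the limiting recursion, and the limit in (a) is at most $r_n^2$. In finite dimension a quadratic term also remains. The next section computes it for the output of Stage One.

## 5 Recovery Error of HRP

Throughout this section, $L/N^2\to\infty$, and $N$ may be fixed or growing. Hence $\sqrt N\varepsilon\to0$.

### 5.1 Approximate Recovery at Stage One

Let $\psi(r)=r|r|$, applied entrywise, and put
$$\kappa=\mathbb E|x_1|^3=\theta\sqrt{8/\pi},\qquad\sigma^2=\frac{3\pi-8}{16(1-\theta)^2},\qquad B=\frac{\operatorname{skew}\mathbb E_L[x\psi(x)^T]}{(1-\theta)\kappa}.$$
For $i\ne j$, the variance of $x_i\psi(x_j)-x_j\psi(x_i)$ is $2\theta^2(3-8/\pi)$. So the entries of $B$ above the diagonal are centered and have variance $\sigma^2/L$. They are uncorrelated by sign symmetry.

A *Stage One output* is a stationary point $R$ of $\mathscr P_1$ with $\|R-I\|\le\rho$, where $\rho=\rho(\theta)$ is a small constant.

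**Lemma 4** (Expansion at Stage One). With probability tending to one, every global solution of $\mathscr P_1$ is a Stage One output, up to a signed permutation of its columns. Uniformly over Stage One outputs,
$$\|R-I\|=O_P(\varepsilon),\qquad\|R-I-B\|_F=o_P(\varepsilon),\qquad\|S-I-\tfrac12B^TB\|_F=o_P(\varepsilon^2).$$

*Proof.* See Appendix F.

### 5.2 Refinement at Stage Two

Near $I$, we write the feasible points as $S+R\Omega$ with $\Omega$ skew-symmetric. The next lemma is deterministic.

**Lemma 5** (Local Model). Let $R\in\mathbb O(N)$, $\delta=\|R-I\|\le1/2$ and $\zeta=\Delta+2\delta$. For every skew-symmetric $\Omega$,
$$-\zeta\|\Omega\|_{2,1}\le f(S+R\Omega)-f(S)-(1-\theta)\big[H(S^\circ+\Omega)-H(S^\circ)\big]\le\zeta\|\Omega\|_{2,1}+\|\Omega\|_F^2 .$$
If $\zeta\le\theta(1-\theta)/2$, then every solution $S+R\hat\Omega$ and its polar factor $\hat D$ satisfy
$$\|\hat D-I\|_F\le\|\hat\Omega\|_{2,1}\le\tfrac4\theta\|S^\circ\|_{2,1},\qquad\|\hat D-I-\hat\Omega\|_F\le2(\delta+\|\hat\Omega\|_F)\|\hat\Omega\|_F .$$

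*Proof.* See Appendix G.

To solve this model, define
$$\Gamma=\frac{B}{\sigma\varepsilon},\qquad T=\Gamma^T\Gamma,\qquad M=T^\circ,\qquad u_j=\|Me_j\|^2-1,\qquad K_{ij}=\tfrac12M_{ij}(u_j-u_i).$$
Let $Z=M+K$, and let $\hat Z$ have columns $\hat z_j$. The next lemma shows that the skew-symmetric matrix $K$ is nearly stationary for the model.

**Lemma 6** (Column Imbalance). If $N\to\infty$, the following hold in probability.

(a) $\|\Gamma\|_F^2/N\to1$, $\|K\|_F^2\to2$ and $\max_j|\|z_j\|-1|\to0$.

(b) $\|\operatorname{skew}\hat Z\|_F\to0$ and $N^{1/3}\max_{i,j}|\hat Z_{ij}|\to0$.

(c) The smallest eigenvalue of $\hat Z\odot\hat Z^T$ is at least $-o_P(1)$.

*Proof.* See Appendix H.

### 5.3 The Sharp Error with Finite Data Samples

**Theorem 4** (Error of HRP). Let $R$ be a Stage One output, and let $\hat D\in\Phi(R)$.

(a) If $N=2$, then $\hat D=I$ with probability tending to one.

(b) If $N\ge3$ is fixed, then $L\operatorname{Err}(\hat D)$ and its reciprocal are both bounded in probability.

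(c) If $N\to\infty$, then $\|\hat D-I-\frac{\sigma^2N}{2L}K\|_F=o_P(N/L)$, and
$$\operatorname{Err}(R)=(1+o_P(1))\,\sigma\sqrt{\frac NL},\qquad\operatorname{Err}(\hat D)=(1+o_P(1))\,\frac{\operatorname{Err}(R)^2}{\sqrt{2N}} .$$

**Corollary 1** (Repeated Rounding). Let $\hat D_1=\hat D$ and $\hat D_{n+1}\in\Phi(\hat D_n)$. With probability tending to one, $\|\hat D_n-I\|_F\le2^{-2^n}$ for all $n\ge1$.

*Proof of Theorem 4 and Corollary 1.* See Appendix I.

**Remark 2** (Source of the Factor $1/\sqrt{2N}$). The quadratic bound in Lemma 5 suggests an error of order $\operatorname{Err}(R)^2$. That bound measures the symmetric matrix $S^\circ$, which the polar projection would remove completely. The remaining error arises because the linear program shifts mass between entries $(i,j)$ and $(j,i)$, toward the longer column. The column lengths differ only by a relative amount of order $N^{-1/2}$.

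## 6 Comparison with Reported Experiments

We ran no new experiments, but two published ones can be compared with Theorem 4.

Table 1 of [6] reports $1-\|R\|_4^4/N\approx2\operatorname{Err}(R)^2$ at $L=400N$. The values are $0.056\%$ for $\theta=0.1$ and $0.094$–$0.096\%$ for $\theta=0.3$. Our formula gives $0.055\%$ and $0.091\%$.

In [1], a trial counts as successful when the error is below $10^{-3}$. At $\theta=0.2$ and $L=10N^2$, our formula gives about $0.0098\,N^{-3/2}$, so that test would not reveal the inexactness. The picture used in [1] to explain the two stages has $N=2$, where the scheme is exact.

## 7 Conclusion

Rounding all atoms in one tangent space is not exact for $N\ge3$. In high dimension, however, its quadratic error is damped by $1/\sqrt{2N}$, and its limiting iteration converges cubically from weakly correlated starts. We have not proved that the power method of [1] reaches a Stage One output from a uniformly random start, which has $\tau=0$. The sharp error for $L=O(N^2)$ also remains open.

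## Appendix A. Technical Lemmas

We use three published facts, in addition to standard net, symmetrization and contraction arguments.

**(A1)** [16, Corollary 5.1] For a class of sets $A$ with VC dimension at most $V$, each of probability at most $p$,
$$\mathbb E\sup_A|(\mathbb E_L-\mathbb E)1_A|\le C\Big(\sqrt{Vp\log(e/p)/L}+V\log(e/p)/L\Big).$$

**(A2)** [17] If $\Pr(|\xi|>r)\le Ce^{-cr^{2/3}}$ for all $r>0$, then for $r\ge1$,
$$\Pr\Big(|(\mathbb E_L-\mathbb E)\xi|>C'\big(\sqrt{r/L}+r^{3/2}/L\big)\Big)\le2e^{-r}.$$

**(A3)** [18] The joint cumulant of several products is a sum over the partitions of all their factors that connect the products to one another. Each partition contributes the product of the joint cumulants of its blocks.

## Appendix B. Proof of Lemma 1 and Theorem 1

**Lemma 1.** Write $D=R(I+\Omega)=UP$, where $P=(I-\Omega^2)^{1/2}\succeq I$. Then
$$\langle U-U',D\rangle=\tfrac12\operatorname{tr}\big((U-U')^T(U-U')P\big)\ge\tfrac12\|U-U'\|_F^2 .$$
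Adding the same inequality for $D'$ gives $\|U-U'\|_F^2\le\langle U-U',D-D'\rangle$, which implies (a).

If $U=I$, then $R^T=(I+\Omega)P^{-1}$. Since $P$ commutes with $\Omega$, we get $\operatorname{sym}R=P^{-1}$. Conversely, $\operatorname{sym}R$ commutes with $R$, so $R^TS+SR=2I$. This proves (b). ∎

**Theorem 1.** There are finitely many signed permutations, and each can be absorbed into the codes. So it suffices to treat $\hat D=I$. By Lemma 1, $R$ then lies in the connected open set $\mathcal U=\{\operatorname{sym}R\succ0\}\subset SO(N)$, and $S$ solves $\mathscr P_2(R)$.

For each nonzero sample $x$ and each $j$, the analytic function $R\mapsto e_j^TSx$ is not identically zero on $\mathcal U$. If $x_j\ne0$, take $R=I$. Otherwise, choose a nonzero $z\perp e_j,x$, which is possible because $N\ge3$. Let $R$ rotate the plane spanned by $z$ and $e_j+x$ by $\phi\in(0,\pi/2)$. Then
$$e_j^TSx=(\sec\phi-1)\,\frac{\|x\|^2}{1+\|x\|^2}\neq0.$$

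Hence, for almost every $R\in\mathcal U$, the function $f$ is differentiable at $S$. Its gradient $G$ belongs to a finite set determined by the samples, and $G\ne0$ because $\langle G,S\rangle=f(S)>0$. Optimality forces $R^TG$ to be symmetric, so $R$ is a critical point of $Q\mapsto\langle G,Q\rangle$ on $SO(N)$. For $N\ge3$, the group $SO(N)$ has mean zero and spans all matrices. This analytic function is therefore nonconstant, and its critical set has measure zero. ∎

## Appendix C. Proof of Lemmas 2 and 3

**Lemma 2(a).** Write $\|p\wedge q\|^2=\sum_{i<j}(p_iq_j-p_jq_i)^2$, which equals $\|p\|^2\operatorname{dist}(q,\mathbb Rp)^2$. For $p=d_b$ and $q=(d+w)_b$, the inequality $\|q\|^2-\langle\hat p,q\rangle^2\le2\|q\|(\|q\|-\langle\hat p,q\rangle)$ gives
$$\|q\|-\langle\hat p,q\rangle\ge\frac{\|p\wedge q\|^2}{2\|d\|^2(\|d\|+\|w\|)} .$$
Take expectations, using $\langle g(d),d\rangle=h(d)$ and $\mathbb E\|p\wedge q\|^2=\theta^2\|d\wedge w\|^2$.

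**Lemma 2(b).** Assume $\|v\|=1$. Put $r=\|v_b\|^2\in[0,1]$ and $p(r)=\theta^{-1/2}-\frac12\theta^{-3/2}(r-\theta)$. Then
$$\|\widehat{v_b}-p(r)v_b\|\le|1-\sqrt r\,p(r)|\le C(r-\theta)^2.$$
Moreover, $\mathbb E(r-\theta)^2\le\|v\|_\infty^2$ and $\mathbb E[(r-\theta)v_b]=\theta(1-\theta)\,v\odot v\odot v$. The claim follows.

**Lemma 2(c).** Let $d=te_j+v$ and $\bar s^2=\mathbb E[\|d_b\|^2\mid b_j]$, which is either $s^2$ or $\theta\nu^2$. Then
$$\|\widehat{d_b}-d_b/\bar s\|\le\big|\|d_b\|^2-\bar s^2\big|/\bar s^2.$$
The right side has mean at most $\|v\|_4^2/(\theta\nu^2)\le\|\hat v\|_\infty/\theta$. Finally, $\mathbb E[d_b/\bar s]=\alpha v+(\theta t/s)e_j$. ∎

**Lemma 3.** Integrating along segments gives
$$\Delta\le\sqrt{\pi/2}\,\sup_{d,\ \|v\|=1}\big|(\mathbb E_L-\mathbb E)[v^Tx\operatorname{sign}(d^Tx)]\big| .$$
Let $r_0=\varepsilon^{-1/3}$. Write $v^Tx$ as $\int_0^{r_0}(1_{v^Tx>r}-1_{v^Tx<-r})\,dr$ plus a remainder of absolute value $(|v^Tx|-r_0)_+$.

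The sets $\{\pm v^Tx>r,\ \pm d^Tx>0\}$ have VC dimension $O(N)$ and probability at most $e^{-r^2/2}$. By (A1), the integral contributes at most
$$C\int_0^{r_0}\big[\varepsilon(1+r)e^{-r^2/4}+\varepsilon^2(1+r^2)\big]dr\le C\varepsilon$$
in expectation. The function $(|v^Tx|-r_0)_+$ has mean at most $C/r_0^3=C\varepsilon$ and is 1-Lipschitz in $v^Tx$. By symmetrization and contraction, its sample average deviates from its mean by at most $C\varepsilon$, uniformly in $v$ and in expectation. ∎

## Appendix D. Proof of Theorem 2

In this appendix, constants may also depend on $\mu$.

### D.1 The Scalar Problem

Let $z(\phi)=e^{i\phi}(1-ik\sin\phi)$. Then $t=\int z\,d\mu$ and $\nu^2=\int|z-t|^2d\mu$. Since $\mu$ has no atoms, $\nu>0$ for every $k$, and $0<a<1$. Both terms of (2) are square roots of positive quadratics in $k$, so (2) is strictly convex and coercive.

With $s,\alpha$ as in (1), the derivative of (2) is $a[\theta t/s+\alpha(k-t)]$. At the minimizer,
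$$\alpha(t-k)=\frac{\theta t}s,\qquad k=\chi t,\qquad1-\chi=\Big[\theta+(1-\theta)\sqrt{1+t^2/(\theta\nu^2)}\Big]^{-1}. \tag{3}$$
Thus $0\le\chi<1$ and $t=\tau/(1-\chi a)\ge\tau$. Since $1-a\ge\tau^2$,
$$0<k\le\tau/(1-a)\le1/\tau. \tag{4}$$
Also $\nu^2\le1+\tau^{-2}$. By (3), $k$ is therefore bounded below by a positive constant that depends only on $\theta$ and on a lower bound for $\tau$.

### D.2 Long Columns Carry Little Mass

Assume $\Delta\le\theta/2$, so that $\frac\theta2\|d\|\le\ell(d)\le2\|d\|$. Let $D=R(I+\Omega)$ be a solution. Comparison with $R$ gives $\|D\|_{2,1}\le CN$.

For $r\ge1$, let $J=J_r=\{j:\|d_j\|>r\}$. Setting the $J\times J$ block of $\Omega$ to zero preserves feasibility and changes only the columns in $J$. Optimality, skew symmetry and Cauchy–Schwarz give
$$\sum_{j\in J}\|d_j\|\le C\sum_{j\in J}(1+\|\Omega_{J^c,j}\|)\le C|J|+C\Big(|J|\sum_{i\notin J}\|d_i\|^2\Big)^{1/2}\le C\sqrt{Nr|J|}.$$
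Let $r_0>1$. Since $\int_1^{r_0}|J_r|\,dr\le CN$, some $r\in[1,r_0]$ has $r|J_r|\le CN/\log r_0$. Therefore
$$\sum_{j:\ \|d_j\|>r_0}\|d_j\|\le CN/\sqrt{\log r_0}. \tag{5}$$

### D.3 Comparison with the Candidate

Let $D^0=R(I-k\operatorname{skew}R)$. Apply flatness to $D^0-tI$ and to its Gram matrix, which are Laurent polynomials in $R$. For all but $o_P(N)$ columns, $d_j^0-te_j$ has vanishing maximum entry and norm tending to $\nu$. By Lemma 2(c) and (3), the bounded numbers
$$\eta_j=\|g(d_j^0)-\alpha(d_j^0-ke_j)\|$$
have average $o_P(1)$.

Put $W=D-D^0$. The matrix $R^TW$ is skew-symmetric, while $R^T(D^0-kI)=I-k\operatorname{sym}R$ is symmetric. Hence $\langle D^0-kI,W\rangle=0$.

Moreover, $w_j\perp Re_j$ and $\langle Re_j,d_j^0\rangle=1$. This gives
$$\operatorname{dist}(w_j,\mathbb Rd_j^0)\ge\|w_j\|/\|d_j^0\|\ge\|w_j\|/(1+k).$$
By Lemma 2(a),
$$0\ge f(D)-f(D^0)\ge c\sum_j\frac{\|w_j\|^2}{1+\|w_j\|}-\sum_j(\eta_j+\Delta)\|w_j\| .$$
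The last sum is $o_P(N)$, by (5) and Lemma 3. Since $r^2/(1+r)$ is convex and increasing, Jensen's inequality gives $\|W\|_{2,1}=o_P(N)$.

By Lemma 1(a), the polar factor of $D$ is within $o_P(\sqrt N)$ of that of $D^0$ in Frobenius norm. The latter is obtained by applying $e^{i\phi}\mapsto e^{i\mathcal T_k(\phi)}$ to $R$. It is flat with the image law, because each power of this function is a uniform limit of real Laurent polynomials. Finally, flatness is preserved by perturbations of Frobenius norm $o_P(\sqrt N)$, since $\|U^n-U'^n\|_F\le|n|\,\|U-U'\|_F$ for orthogonal $U,U'$. ∎

## Appendix E. Proof of Theorem 3

**(a)** The map $\mathcal T_k$ is analytic and nonconstant, so it preserves the absence of atoms. Put $p=\cos\phi$, $q=\sin^2\phi$ and $w=\sqrt{1+k^2q}$. The new cosine is $p'=(p+kq)/w$. We show that its mean $\tau'$ exceeds $\tau$.

If $k\le2$, then
$$p'-p=\frac{kq(1+w-kp)}{w(1+w)}\ge\frac{kq(w-1)}{w(1+w)}=\frac{k^3q^2}{w(1+w)^2}.$$

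If $k>2$, then (4) gives $\int(p-kp^2)\,d\mu\ge0$. Hence $\tau'-\tau\ge\int(p'-2p+kp^2)\,d\mu$. For $p<0$, the integrand is at least $kq/w$. For $p\ge0$,
$$k(p+kq)\ge k+k(k-1)q\ge2+k^2q/2\ge1+w,\qquad2p-kp^2\le1/k,$$
so the integrand is at least $1/(kw)$.

By induction, the correlations $\tau_n$ increase, and Theorem 2 applies at every step. By D.1, the numbers $k_n=k(\mu_n)$ stay in a compact subset of $(0,\infty)$. Thus, for some $c_0=c_0(\theta,\tau_0)>0$,
$$\tau_{n+1}-\tau_n\ge c_0\int\sin^4\phi\,d\mu_n>0.$$
These integrals must tend to zero, so $\mu_n$ concentrates near $\{0,\pi\}$. On $[-\pi,\pi]$ we have $|\mathcal T_k(\phi)|\le\max(|\phi|,\pi/2)$, so the mass of a small neighborhood of $\pi$ never increases. Since $\mu_0$ has no atom at $\pi$, it follows that $\tau_n\to1$.

**(b)** As $\tau_n\to1$, we have $a_n\to0$, $t_n\to1$ and $\nu_n\to0$. By (3), $k_n\to1$. For $k\in[1/2,3/2]$, the ratio $|\mathcal T_k(\phi)/\phi|$ is bounded away from $1$ on $0<|\phi|\le\max(r_0,\pi/2)$. Hence $r_n\to0$.

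We now drop the index $n$. Since $t$ is the mean of $z$,
$$\nu\le\sup_{|\phi|\le r}|z(\phi)-1|\le|1-k|\,r+Cr^2 .$$
Also $|t-1|\le Cr^2$ and $1-\chi\le C\nu$. So $|1-k|\le Cr^2+C|1-k|\,r$, which gives $|1-k|\le Cr^2$ for small $r$. The expansion $\mathcal T_k(\phi)=(1-k)\phi+O(|\phi|^3)$ completes the proof. ∎

## Appendix F. Proof of Lemma 4

### F.1 Concentration and Taylor Expansion

Put $W=\mathbb E_L[x\psi(x)^T]-\kappa I$ and $\Sigma_j=2\,\mathbb E_L[|x_j|xx^T]$. Then
$$\mathbb E\Sigma_j=\theta\kappa I+(2-\theta)\kappa\,e_je_j^T.$$
For unit vectors $v,v'$, the variables $(v^Tx)(v'^T\psi(x))$, $|x_j|(v^Tx)^2$ and $|v^Tx|^3$ satisfy the tail condition of (A2). Apply (A2), with $r$ a large multiple of $N$, on nets of the sphere. Since $N^{3/2}/L=o(\varepsilon)$,
$$\varepsilon_*:=\|W\|+\max_j\|\Sigma_j-\mathbb E\Sigma_j\|=O_P(\varepsilon),\qquad\sup_{\|v\|=1}\big|(\mathbb E_L-\mathbb E)|v^Tx|^3\big|=o_P(1).$$
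For the second bound, use a net of arbitrarily small fixed mesh and the fact that $(\mathbb E_L|v^Tx|^3)^{1/3}$ is a seminorm.

The function $\psi'$ is 2-Lipschitz, and a unit vector $d=e_j+w$ has $\langle e_j,w\rangle=-\|w\|^2/2$. Taylor's formula and Hölder's inequality give, with probability tending to one and for all such $d$,
$$\mathbb E_L[x\psi(d^Tx)]=\kappa e_j+We_j+\theta\kappa w+O(\varepsilon_*\|w\|+\|w\|^2), \tag{6}$$
$$\mathbb E_L|d^Tx|^3=\mathbb E_L|x_j|^3-\tfrac32(1-\theta)\kappa\|w\|^2+O(\varepsilon_*\|w\|+\|w\|^3). \tag{7}$$

### F.2 Global Solutions

Call a unit vector *near* if it lies within $\rho$ of some $\pm e_j$, and *far* otherwise. For small $\rho$, (7) bounds the value of a near column by $\mathbb E_L|x_j|^3+C\varepsilon_*^2-c\|w\|^2$. Distinct near columns of an orthogonal matrix belong to distinct axes.

A far column $d$ has $\|d\|_4^4\le1-\rho^2/2$. Using $r^3\le(r^2+r^4)/2$,
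$$\mathbb E|d^Tx|^3=\sqrt{8/\pi}\;\mathbb E\|d_b\|^3\le\kappa\big[1-\tfrac12(1-\theta)(1-\|d\|_4^4)\big].$$
With probability tending to one, its empirical value is thus at most $\min_j\mathbb E_L|x_j|^3-c$. Comparing a global solution with $I$ gives
$$\#\{\text{far columns}\}+\sum_{\text{near}}\|w\|^2\le CN\varepsilon_*^2=o_P(1).$$
This proves the first assertion.

### F.3 Stationary Points

Let $F=R-I$. By (6), one third of the gradient at $R$ equals $(1-\theta)\kappa I+\theta\kappa R+W$, up to a Frobenius error of at most $C(\varepsilon_*+\|F\|)\|F\|_F$. Stationarity means that $R^T$ times the gradient is symmetric. Taking skew parts and using $\operatorname{sym}F=-\frac12F^TF$, we obtain
$$\|F-B\|_F\le C(\varepsilon_*+\|F\|)\|F\|_F .$$
For small $\rho$, this gives $\|F\|_F\le2\|B\|_F\le C\sqrt N\varepsilon_*=o_P(1)$. Substituting back and using $\|B\|\le C\varepsilon_*$, we get $\|F\|=O_P(\varepsilon)$ and $\|F-B\|_F=o_P(\varepsilon)$. The last assertion follows from $S-I=\frac12SF^TF$. ∎

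## Appendix G. Proof of Lemma 5

Since $\operatorname{sym}R=I-\frac12(R-I)^T(R-I)$, we have $S\succeq I$ and $\|S-I\|\le\delta^2$. Replacing $f$ by $H$ changes $f(S+R\Omega)-f(S)$ by at most $\Delta\|\Omega\|_{2,1}$. In column $j$, we condition on $b_j$.

The case $b_j=0$ has probability $1-\theta$. It contributes $h$ evaluated at column $j$ of $(S+R\Omega)^\circ$. That column is within $\delta\|\omega_j\|$ of column $j$ of $S^\circ+\Omega$.

In the case $b_j=1$, let $p=b\odot s_j$ and $q=b\odot R\omega_j$. Then $\|p\|\ge1$ and $\|\hat p-e_j\|\le\delta^2$. Since $\Omega_{jj}=0$,
$$|\langle\hat p,q\rangle|\le(\delta+\delta^2)\|\omega_j\|,\qquad0\le\|p+q\|-\|p\|-\langle\hat p,q\rangle\le\tfrac12\|\omega_j\|^2 .$$
Summing over $j$ proves the two-sided estimate.

At a solution, its lower half gives
$$0\ge(1-\theta)\big(\theta\|\hat\Omega\|_{2,1}-2\|S^\circ\|_{2,1}\big)-\zeta\|\hat\Omega\|_{2,1}.$$
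This bounds $\|\hat\Omega\|_{2,1}$. By Lemma 1, $F=\hat D-I$ satisfies $\|F\|_F\le\|\hat\Omega\|_F$.

Finally, write $S+R\hat\Omega=(I+F)P$ with $P\succ0$. Comparing singular values gives $\|P-I\|\le\delta^2+\|\hat\Omega\|_F$. The identities $\operatorname{skew}(R\hat\Omega)=\operatorname{skew}(FP)$ and $\operatorname{sym}F=-\frac12F^TF$ now give the last inequality. ∎

## Appendix H. Proof of Lemma 6

### H.1 Comparison with a Gaussian Matrix

Each $\Gamma_{ij}$ is $(NL)^{-1/2}$ times a sum of $L$ independent variables. These are centered, have bounded moments, and are odd in both $x_i$ and $x_j$. Call $\Gamma$ *Gaussian* if its entries above the diagonal are instead i.i.d. $\mathcal N(0,1/N)$. The covariances agree in the two cases.

Consider the joint cumulant of $r$ specified entries of $T=-\Gamma^2$ or $T^2=\Gamma^4$. Expand these entries as $r$ walks with $n$ steps in total, and apply (A3). A partition $\Pi$ of the steps contributes $O((NL)^{-n/2}L^{|\Pi|})$ for each choice of indices. The contribution vanishes unless every block has at least two steps and contains each index an even number of times.

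Merge the prescribed endpoints into one vertex, and let $v$ be the number of other distinct indices. The steps form a connected multigraph whose cycle space over $\mathbb F_2$ has dimension $n-v$. This space contains the indicators of the $|\Pi|$ blocks and of the $r$ walks. Because $\Pi$ connects the walks, these indicators span a space of dimension $|\Pi|+r-1$. Hence $v\le n-|\Pi|-r+1$, and the total contribution of $\Pi$ is
$$O\big(N^{1-r}\varepsilon^{\,n-2|\Pi|}\big).$$
Partitions into pairs give exactly the Gaussian cumulant. All other partitions contribute $O(N^{1-r}\varepsilon^2)$.

In the Gaussian case, $\mathbb ET_{ij}=\delta_{ij}+O(1/N)$ and $\mathbb E(T^2)_{jj}=2+O(1/N)$. It follows that the joint moments of the variables $\sqrt N(T-I)_{ij}$ and $\sqrt N((T^2)_{jj}-2)$ are bounded, and that they differ from their Gaussian values by $o(1)$. The same holds for $\sqrt Nu_j$, because $u_j=(T^2)_{jj}-T_{jj}^2-1$.

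### H.2 The Gaussian Limits

Let $\Gamma$ be Gaussian. By the central limit theorem, finitely many variables $\sqrt NM_{ij}$, for distinct unordered pairs, converge to independent standard normals.

Next, let $\Gamma'$ be $\Gamma$ with indices $1,2$ deleted, and let $\gamma_1,\gamma_2$ be the first two columns with the same coordinates deleted. Expanding the squared norm gives
$$1+u_j=\|\Gamma'\gamma_j\|^2+O_P(1/N),\qquad j=1,2.$$
Given $\Gamma'$, these two Gaussian quadratic forms are independent. Their mean is $\|\Gamma'\|_F^2/N=1+O_P(1/N)$, and their variance is $2N^{-2}\operatorname{tr}\Gamma'^4=(4+o_P(1))/N$. Since $\|\Gamma'\|=O_P(1)$, the pair $\sqrt N(u_1,u_2)$ converges to two independent $\mathcal N(0,4)$ variables.

Moments are bounded, so both limits hold for moments. By H.1, they also hold for the actual $\Gamma$.

### H.3 Consequences

Exchangeability and Markov's inequality now give, in probability,
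$$\operatorname{tr}T/N\to1,\qquad\|u\|^2\to4,\qquad N^{-1/2}\sum_ju_j\to0,\qquad N^{1/3}\big(\|u\|_\infty+\max_{i,j}|M_{ij}|\big)\to0.$$
They also give $\|M\odot M\|_F=O_P(1)$.

Let $Q=M\odot M-(\mathbf 1\mathbf 1^T-I)/N$. In $\mathbb E\operatorname{tr}Q^4$, the terms with repeated indices sum to $O(1/N)$. Each term with distinct indices is $o(N^{-4})$, by H.2. Hence $\|Q\|=o_P(1)$, and therefore
$$\|(M\odot M)u\|=o_P(1),\qquad M\odot M\succeq-o_P(1)\,I .$$
Direct expansion gives
$$\|K\|_F^2=\tfrac12\sum_j(1+u_j)u_j^2-\tfrac12u^T(M\odot M)u\to2,$$
$$\|z_j\|^2=(1+u_j)^2-((M\odot M)u)_j+O(\|u\|_\infty^2).$$
This proves (a). It also shows that $1/\|z_j\|=1-u_j+p_j$ with $\|p\|=o_P(1)$. Consequently,
$$\hat Z_{ij}=M_{ij}\Big(1-\tfrac12(u_i+u_j)+O(|p_j|+\|u\|_\infty^2)\Big).$$
The main term is symmetric and the remainder has Frobenius norm $o_P(1)$, which proves (b). The same formula gives $\|\hat Z\odot\hat Z^T-M\odot M\|_F=o_P(1)$, which proves (c). ∎

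## Appendix I. Proof of Theorem 4 and Corollary 1

Let $m=\sigma^2\varepsilon^2/2$ and $\tilde\Omega=\hat\Omega/m$. By Lemmas 3 and 4, we have $\sqrt N\zeta=o_P(1)$ and $S^\circ=m(M+\Xi)$ with $\|\Xi\|_F=o_P(1)$. Compare the solution with $S+mRK'$, for any skew-symmetric $K'$. Lemma 5 gives
$$H(M+\Xi+\tilde\Omega)-H(M+\Xi+K')\le o_P(1)\big(\|\tilde\Omega\|_F+\|K'\|_F+\|K'\|_F^2\big). \tag{8}$$

### I.1 Fixed Dimension

For $N=2$, the matrix $\operatorname{sym}R$ is scalar. So $S^\circ=0$, and Lemma 5 gives (a).

Let $N\ge3$ be fixed. Then $\Gamma$ converges in law to a Gaussian matrix, and Lemma 5 gives $\|\tilde\Omega\|_{2,1}=O_P(1)$. Define the continuous function
$$\beta(M)=H(M)-\min\{H(M+K'):\ K'^T=-K',\ \|K'\|_F\le1\}.$$
Since $h$ is 1-Lipschitz, (8) gives $\|\tilde\Omega\|_{2,1}\ge\beta(M)-o_P(1)$. By the last inequality of Lemma 5, part (b) follows once we show that $\beta(M)>0$ almost surely for Gaussian $\Gamma$.

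Let $p=(M_{i1})_{i\ge3}$ and $q=(M_{i2})_{i\ge3}$. Both $M_{12}$ and $\|p\|^2-\|q\|^2$ are nonzero polynomials in $\Gamma$. For the second, take $\Gamma=e_2(e_1+e_3)^T-(e_1+e_3)e_2^T$. So both are nonzero almost surely. The derivative of $H$ at $M$ in the direction $e_1e_2^T-e_2e_1^T$ is
$$\theta M_{12}[\Lambda(q)-\Lambda(p)],\qquad\text{where}\quad\Lambda(p)=\mathbb E_b\,(M_{12}^2+\|p_b\|^2)^{-1/2}.$$
For $N=3$, $\Lambda(p)$ is strictly decreasing in $|p|$, so this derivative is nonzero.

For $N\ge4$, the average of $\Lambda(Op)$ over $O\in SO(N-2)$ is strictly decreasing in $\|p\|$. The analytic function $O\mapsto\Lambda(Oq)-\Lambda(Op)$ is thus nonzero almost everywhere. The law of $\Gamma$ is invariant under conjugation by $I_2\oplus O$. By Fubini's theorem, the derivative is again nonzero almost surely. This proves (b).

### I.2 Growing Dimension

Write $\tilde\Omega=K+V$. For any $\lambda\in\mathbb R^N$, Lemma 6(c) gives
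$$\|\operatorname{skew}(\hat Z\operatorname{diag}\lambda)\|_F^2=\tfrac12\|\lambda\|^2-\tfrac12\lambda^T(\hat Z\odot\hat Z^T)\lambda\le(\tfrac12+o_P(1))\|\lambda\|^2 .$$
Pair this matrix with the skew-symmetric matrix $V$, and take $\lambda_j=\langle\hat z_j,v_j\rangle$. This yields $\|\lambda\|^2\le(\frac12+o_P(1))\|V\|_F^2$. With probability tending to one, therefore,
$$\sum_j\operatorname{dist}(\xi_j+v_j,\mathbb Rz_j)^2\ge\tfrac16\|V\|_F^2-\|\Xi\|_F^2 .$$

By Lemmas 2(b) and 6(b), we have $\sum_j\|g(z_j)-\sqrt\theta\hat z_j\|^2=o_P(1)$ and $|\langle\hat Z,V\rangle|\le o_P(1)\|V\|_F$. Lemma 2(a) now gives
$$H(Z+\Xi+V)-H(Z)\ge\sqrt\theta\langle\hat Z,\Xi\rangle+\frac{c\|V\|_F^2}{1+\|V\|_F}-o_P(1)(1+\|V\|_F).$$
On the other hand, the subgradient inequality at $z_j+\xi_j$ and Lemma 2(b) give
$$H(Z+\Xi)-H(Z)\le\sqrt\theta\langle\hat Z,\Xi\rangle+C\sum_j(\|\hat z_j\|_\infty^2+\|\xi_j\|)\|\xi_j\|=\sqrt\theta\langle\hat Z,\Xi\rangle+o_P(1).$$
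Subtract, and apply (8) with $K'=K$. We obtain $\|V\|_F^2\le o_P(1)(1+\|V\|_F)^2$, so $\|V\|_F=o_P(1)$.

Lemma 5 then gives $\|\hat D-I-mK\|_F=o_P(m)$. By Lemmas 4 and 6(a),
$$\|R-I\|_F=(1+o_P(1))\,\sigma\varepsilon\sqrt N,\qquad\|\hat D-I\|_F=(1+o_P(1))\sqrt2\,m.$$
Both quantities tend to zero, so the minimum in $\operatorname{Err}$ is attained at $J=I$. This proves (c). ∎

### I.3 Repeated Rounding

In Lemma 5, we have $\|S^\circ\|_{2,1}\le\sqrt N\|R-I\|_F^2$. Put $p_n=\frac4\theta\sqrt N\|\hat D_n-I\|_F$. Then $p_{n+1}\le p_n^2$ whenever $p_n$ and $\Delta$ are below a small constant. Theorem 4, applied along subsequences with $N$ fixed or $N\to\infty$, gives $p_1=O_P(N^{3/2}/L)=o_P(1)$. The corollary follows by induction. ∎
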